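# Sharp thresholds for the best response algorithm in chance-constrained investment games

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $n$ investment firms which pay quadratic transaction costs on common portfolios, and whose strategy sets are convex and defined by joint chance constraints. We ask how much the cost coefficients may vary before the cyclic best response algorithm can cycle. The variation is measured by the relative distance $\eta$ of the cost matrix from rank one. The threshold is $\sqrt3/2$ for two firms and $(\Gamma+o(1))n^{-3/2}$ as $n\to\infty$, where
$$\Gamma^2=432\max_{0<\xi<\pi/2}\xi^3\cot\xi,\qquad \Gamma=17.15\ldots$$
Below these bounds the algorithm converges geometrically from every starting point. In contrast, the Nash equilibrium stays unique, and best responses in random order converge to it, up to $\eta=(2+o(1))n^{-1/2}$. The extremal cycles use independent normal constraint rows which involve several portfolios. With one loss constraint per portfolio, we show that two firms can still cycle, which settles an open problem of Peng, Yadav, Lisser and Singh, and that the exponent $3/2$ remains sharp for stability.

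**Keywords** Chance-constrained game · Best response algorithm · Nash equilibrium · Transaction costs · Portfolio.

## 1 Introduction

Firms which trade the same assets raise each other's transaction costs, so their investment problems form a non-cooperative game. Peng et al. [11] studied such a game for two firms whose losses are limited by joint chance constraints under mixture distributions. They computed Nash equilibria by alternating best responses, and left open whether this algorithm can cycle. Their model has a separate cost coefficient $c^i_k$ for each firm $i$ and portfolio $k$, although all the coefficients are equal in their experiments.

When the matrix $(c^i_k)$ has rank one, the game has a weighted potential in the sense of Monderer and Shapley [9]. Yang et al. [17] used the potential approach for multi-portfolio optimization. Less is known for other cost matrices. Lampariello et al. [6] gave monotonicity conditions for a general multi-portfolio game, and strict monotonicity implies uniqueness of the equilibrium [14]. Convergence of best responses without a potential is usually obtained from a block contraction condition [10, 15]. For $n\ge3$ this condition fails here even with equal costs, since a best response has Lipschitz constant $1/2$ in each of $n-1$ rival strategies. The results for near-potential games in [2, 13] lead to approximate equilibria.

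In this paper, we ask how far $(c_k^i)$ may be from rank one before exact convergence is lost. For convex strategy sets, we find the answer exactly for two firms and with the sharp constant as $n\to\infty$. The bounds do not depend on the number of assets or on the distributions. The tolerance of the cyclic algorithm has order $n^{-3/2}$, whereas uniqueness and convergence in random order tolerate order $n^{-1/2}$. Hence monotonicity conditions miss the cycling threshold by a factor of order $n$.

The order of moves is known to affect the speed of coordinate descent [16] and convergence in random finite games [4]. Our convergence proof uses a frequency-domain multiplier of the kind introduced by Zames and Falb [18] and applied to algorithms by Lessard et al. [7]. Cycles on regular polygons were used by Goujaud et al. [3] for the heavy-ball method. The main new step is to find the worst cost pattern, which is a square wave in the order of play, and to show that the two methods meet at it.

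Section 2 describes the game. Sections 3 and 4 contain the convergence result and the matching cycles. Section 5 treats uniqueness and random order. Section 6 returns to the exact constraints of the financial model of [11], and Section 7 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$, $n\ge2$, be the set of firms and $J$ a finite set of disjoint portfolios. Firm $i$ invests the vector $x^i_k$ in the assets of portfolio $k$, and $x^i=(x^i_k)_{k\in J}$. Its payoff is
$$u_i(x)=\sum_{k\in J}(\mu^i_k)^Tx^i_k-\sum_{k\in J}c^i_k\,(x^i_k)^T\sum_{j\in I}x^j_k,\tag{1}$$
where $\mu_k^i$ is the vector of expected returns and $c^i_k>0$. We write $\mathbf 1$ for a vector of ones. Given $\varepsilon_i>0$ and budgets $W^i_k$, let
$$X^i=\{x^i\mid x^i\ge\varepsilon_i\mathbf 1,\ \mathbf 1^Tx^i_k\le W^i_k,\ k\in J\},\qquad S^i=\{x^i\in X^i\mid \mathbb P\{A^ix^i\le b^i\}\ge\alpha_i\},$$
where the random matrix $A^i$ has independent rows. The strategy set $S^i$ is compact.

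We call the constraints *portfolio-wise* if the rows are $-(R^i_k)^Tx^i_k\le d^i_k$, $k\in J$, where $R^i_k$ is the random return and $\mathbb E R^i_k=\mu^i_k$. For $n=2$ this is the model of [11, Section 5].

**Assumption 1** Each $S^i$ is nonempty and convex.

Our positive results use only compactness and Assumption 1. They therefore also cover atomic splittable congestion games with player-specific affine costs of positive slope. The next proposition shows that normal mixtures give convex sets at high confidence levels. It combines the weight argument of [11, Lemma 4] with a concavity estimate of the type found in [5, 8]. We denote the standard normal distribution function by $\Phi$.

**Proposition 1** *Let each row of $A^i$ be a finite mixture of nondegenerate normal distributions. Suppose that every component $\mathcal N(\mu,\Sigma)$ has a weight $w$ with*
$$w\Big(1-\Phi\big(\sqrt{4+\mu^T\Sigma^{-1}\mu}\big)\Big)\ge1-\alpha_i>0 .$$
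*Then $S^i$ is convex.*

*Proof* See Appendix A. □

**Definition 1** The costs have *dispersion at most* $\eta\in[0,1)$ if there are $\lambda_i,\kappa_k>0$ such that $|c^i_k/(\lambda_i\kappa_k)-1|\le\eta$ for all $i,k$.

Dividing $u_i$ by $\lambda_i$ and using the variables $\sqrt{\kappa_k}\,x^j_k$, we may assume in the convergence proofs that $c^i_k\in[1-\eta,1+\eta]$.

Let $C_i$ be the diagonal matrix with entry $c^i_k$ on the assets of portfolio $k$. The gradient of $u_i$ in $x^i$ is
$$\nabla_iu_i(x)=\mu^i-C_i\Big(x^i+\sum_{j\in I}x^j\Big).\tag{2}$$
The best response is the projection of $\frac12(C_i^{-1}\mu^i-\sum_{j\ne i}x^j)$ onto $S^i$ in the norm defined by $C_i$. It is defined and Lipschitz for all rival vectors, feasible or not.

**Algorithm 1 (Best response algorithm)** Start from a feasible profile $x(0)$. In each round, firms $1,\dots,n$ in turn replace their strategies by best responses to the current profile.

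We write $x(t+1)=\mathcal B(x(t))$ for one round. The fixed points of $\mathcal B$ are the Nash equilibria, and one exists by Brouwer's theorem. A *cycle* is a periodic orbit of $\mathcal B$ of least period at least two.

The function $\xi^3\cot\xi$ attains its maximum on $(0,\pi/2)$ at the unique root $\xi_0=1.1394\ldots$ of $3\sin2\xi=2\xi$. Put
$$\Gamma=\sqrt{432\,\xi_0^3\cot\xi_0},\qquad \bar\eta_n=\sqrt{\frac{n+1}{n+1+\lfloor n^2/4\rfloor}} .$$
Then $\bar\eta_2=\sqrt3/2$ and $\bar\eta_n\sim2n^{-1/2}$. Table 1 collects the results of Sections 3–5.

Table 1: Supremum of the dispersions for which a property holds in every game satisfying Assumption 1.

| Property | Threshold |
|---|---|
| The equilibrium is unique | $\bar\eta_n$ |
| It is unique and random order converges to it | $(2+o(1))\,n^{-1/2}$ |
| Algorithm 1 has no cycle, $n=2$ | $\sqrt3/2$ |
| Algorithm 1 has no cycle, $n\to\infty$ | $(\Gamma+o(1))\,n^{-3/2}$ |

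## 3 Convergence of the best response algorithm

We list the moves of all the firms in one sequence. For $z=(z_\tau)_{\tau\in\mathbb Z}$ define
$$(Mz)_\tau=z_\tau+z_{\tau-1}+\dots+z_{\tau-n+1},\qquad (Dz)_\tau=z_\tau-z_{\tau-n}.$$
A *cost pattern* is an $n$-periodic sequence $c_\tau=1+\eta f_\tau$ with $|f_\tau|\le1$. For $\beta>0$ and real, finitely supported $z$, let
$$Q(z)=\sum_\tau c_\tau\,(z+Mz)_\tau\,(\beta z+Dz)_\tau .$$

**Lemma 1** *Suppose there is $\beta>0$ such that, for every cost pattern, $Q(z)\ge\kappa\|z\|^2$ for some $\kappa>0$ and all $z$. Then every game satisfying Assumption 1 with dispersion at most $\eta$ has a unique Nash equilibrium $x^*$. Moreover, there are $K<\infty$ and $\theta<1$ such that, for all $x(0)$ and $t$,*
$$\|x(t)-x^*\|\le K\theta^t\|x(0)-x^*\|.\tag{3}$$

*Proof* Fix an equilibrium $x^*$. Move $\tau$ is made by the firm $i\equiv\tau \pmod n$, and we regard $x(0)$ as the moves $1-n,\dots,0$. Let $z_\tau$ be the chosen strategy minus $x^{i*}$. Put
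$$\ell_\tau=-\nabla_iu_i(x^*)^Tz_\tau\ge0,\qquad p_\tau=C_i(z+Mz)_\tau .$$
For $\tau\ge1$, test the optimality condition of move $\tau$ against $x^{i*}$ and against the previous strategy of the same firm. By (2),
$$\ell_\tau+p_\tau^Tz_\tau\le0,\qquad \ell_\tau-\ell_{\tau-n}+p_\tau^T(Dz)_\tau\le0.\tag{4}$$

Let $E_t=\|x(t)-x^*\|^2$, and let $K_1,K_2,\dots$ denote constants depending only on the game. Since $\mathcal B$ is Lipschitz, $E_1\le K_1E_0$. The first inequality in (4) then gives $\ell_1+\dots+\ell_n\le K_2E_0$. Summing (4), we obtain
$$\sum_{n<\tau\le tn}p_\tau^T(\beta z+Dz)_\tau\le K_2E_0 .$$

Apply the hypothesis to each coordinate of the sequence which equals $z_\tau$ for $1\le\tau\le tn$ and vanishes elsewhere. The terms of $Q$ with $\tau\le n$ are $O(E_1)$, and those with $\tau>tn$ are $O(E_t)$. Hence
$$E_1+\dots+E_t\le K_3(E_0+E_t).$$
The $E_t$ are bounded, so they are summable and tend to zero. It follows that $\sum_{s\ge0}E_s\le K_4E_0$.

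Restarting at round $t$, the tail $U_t=\sum_{s\ge t}E_s$ satisfies $U_t\le K_4E_t$. Thus $U_{t+1}\le(1-1/K_4)U_t$, which proves (3). Uniqueness follows because every equilibrium is fixed by $\mathcal B$. □

We next decompose $Q$ by frequency. Let $V_\omega$ be the space of complex sequences with $z_{\tau+n}=e^{\mathrm i\omega}z_\tau$, with inner product $\langle z,z'\rangle=\frac1n\sum_{\tau=1}^nz_\tau\overline{z'_\tau}$. On $V_\omega$, the operator $D$ is multiplication by $w=1-e^{-\mathrm i\omega}$. Define
$$N(z)=\langle c\,(z+Mz),z\rangle,\qquad Q_\omega(z)=\operatorname{Re}\big[(\beta+\bar w)N(z)\big].$$
For finitely supported $z$, put $z^\omega_\tau=\sum_je^{-\mathrm ij\omega}z_{\tau+jn}$. Parseval's identity gives $Q(z)=\frac n{2\pi}\int_{-\pi}^{\pi}Q_\omega(z^\omega)\,d\omega$. By conjugation and compactness, the hypothesis of Lemma 1 holds if $Q_\omega$ is positive definite for all cost patterns and all $\omega\in[0,\pi]$.

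The sequences $\chi_m(\tau)=e^{\mathrm i\nu_m\tau}$, where $\nu_m=(\omega+2\pi m)/n$ and $-n/2\le m<n/2$, form an orthonormal basis of $V_\omega$. We have
$$M\chi_m=\sigma_m\chi_m,\qquad \sigma_m=\frac{w}{1-e^{-\mathrm i\nu_m}}=\frac w2\Big(1-\mathrm i\cot\frac{\nu_m}2\Big),\qquad \operatorname{Re}\big[\bar w(1+\sigma_m)\big]=|w|^2.\tag{5}$$
At $\omega=0$ such formulas are read by continuity.

The constant $\Gamma$ comes from the next two lemmas. Let
$$F(v)=\frac{\tan(\pi v/2)}{\pi v/2},\qquad F(0)=1 .$$

**Lemma 2** *If $0\le v<1$ and $f:\mathbb R/\mathbb Z\to[-1,1]$ is measurable, its Fourier coefficients satisfy*
$$\sum_{m\ne0}\frac{|\hat f_m|^2}{1+v/m}\le F(v).$$
*Equality holds for the square wave $f(s)=\operatorname{sgn}\sin2\pi s$.*

*Proof* See Appendix B. □

**Lemma 3** *Let $B=72\xi_0^2$, $p\in[0,1]$ and $v=\sqrt{Bp(1-p)}/(2\pi)$. Then $v<1$ and $pF(v)/B\le4/\Gamma^2$.*

*Proof* See Appendix C. □

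**Theorem 1** *Consider a game satisfying Assumption 1 with dispersion at most $\eta$, where one of the following holds.*

1. *$n=2$ and $\eta<\sqrt3/2$.*
2. *$\eta\le n^{-3/2}$.*
3. *$\eta\le\gamma n^{-3/2}$, where $\gamma<\Gamma$, and $n\ge n_0(\gamma)$.*

*Then the Nash equilibrium is unique and Algorithm 1 satisfies (3).*

*Proof* We verify the hypothesis of Lemma 1.

*Case 1.* Put $y_\tau=\sqrt{c_\tau}z_\tau$. Then
$$\sum_\tau c_\tau(2z_\tau+z_{\tau-1})z_\tau\ge\Big(2-\frac{c_1+c_2}{2\sqrt{c_1c_2}}\Big)\|y\|^2\ge\Big(2-\frac1{\sqrt{1-\eta^2}}\Big)\|y\|^2 .$$
The last factor is positive. The part of $Q$ containing $Dz$ is a bounded form, so any large $\beta$ works.

*Case 2.* Let $s=Mz$ and $d=Dz$, so that $d_\tau=s_\tau-s_{\tau-1}$. We have $\sum s_\tau d_\tau=\frac12\|d\|^2$ and, by periodicity, $\sum c_\tau z_\tau d_\tau=\frac12\sum c_\tau d_\tau^2$. The adjoint $M^*$ satisfies $\|s-\frac1nM^*s\|\le\frac{n-1}2\|d\|$. Therefore
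$$\sum z_\tau s_\tau\ge\frac1n\|s\|^2-\frac{n-1}2\|z\|\|d\| .$$
Take $\beta=4/n^2$, and put $X=\sqrt\beta\|z\|$, $Y=\sqrt{\beta/n}\,\|s\|$ and $Z=\|d\|$. Then
$$Q(z)\ge(1-\eta)X^2+Y^2+\Big(1-\frac\eta2\Big)Z^2-\Big(1-\frac1n\Big)XZ-\frac{XY}n-\frac{YZ}2\ge\Big(\frac12-\eta\Big)X^2,$$
and $\eta\le2^{-3/2}<1/2$.

*Case 3.* Take $\eta=\gamma n^{-3/2}$ and $\beta=B/n^2$. Suppose that along a sequence $n\to\infty$ there are cost patterns and $\omega\in[0,\pi]$ for which $Q_\omega$ is not positive definite. Put $\Delta=\beta+|w|^2$. Passing to a subsequence, assume $|w|^2/\Delta\to p$, and let $v$ be as in Lemma 3.

Write $z=\sum a_m\chi_m$. By (5), the form $Q_\omega$ for the pattern $c\equiv1$ is $Q^0(z)=\sum q_m|a_m|^2$, where
$$q_m=\Delta+\frac{\beta|w|^2}4+\frac\beta2\sin\omega\,\cot\frac{\nu_m}2 .$$
We have $n\beta|w|/\Delta\to2\pi v$, and $\omega\to0$ unless $v=0$. Also, $\cot s-1/s$ is bounded for $0<|s|\le\pi/2$. Hence
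$$q_m/\Delta=1+v/m+o(1)\quad\text{uniformly in }m\ne0.\tag{6}$$

Clearly $q_0\ge\Delta$. Furthermore $\liminf nq_0\ge B$: if $\omega\to0$, the last term of $nq_0$ tends to $B$, and if $\omega$ stays away from zero, then $n\Delta\to\infty$. Since $v<1$, we also get $\Delta\|z\|^2=O(Q^0(z))$.

Write $z=a_0\chi_0+y$. The difference
$$Q_\omega(z)-Q^0(z)=\eta\operatorname{Re}\big[(\beta+\bar w)\langle f(z+Mz),z\rangle\big]$$
splits into three terms.

The first pairs $y+My$ with $z$. For $m\neq0$ we have $|1+\sigma_m|\le1+n|w|/2=O(n\sqrt\Delta)$, and $|\beta+w|=O(\sqrt\Delta)$. So this term is $O(\eta n\Delta\|z\|^2)=O(n^{-1/2})Q^0(z)$.

The second pairs $a_0(1+\sigma_0)\chi_0$ with $a_0\chi_0$. As $\langle f\chi_0,\chi_0\rangle$ is real, its modulus is at most $\eta q_0|a_0|^2\le\eta Q^0(z)$.

The third pairs $a_0(1+\sigma_0)\chi_0$ with $y$. Let $\phi_m=\langle f\chi_0,\chi_m\rangle$ be the discrete Fourier coefficients of $f$. Since $|\sigma_0|\le n$, the Cauchy–Schwarz inequality bounds this term by $\frac12\Lambda Q^0(z)$, where
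$$\Lambda^2=\frac{\eta^2(n+1)^2}{q_0}\cdot\frac{|\beta+w|^2}\Delta\cdot\sum_{m\ne0}\frac{|\phi_m|^2}{q_m/\Delta}.$$

The first factor has upper limit at most $\gamma^2/B$, and the second tends to $p$. For the sum, consider the step function on $\mathbb R/\mathbb Z$ with values $f_1,\dots,f_n$. It has the same variance as $f$, and its $m$th coefficient has modulus $|\phi_m|+o(1)$ for each fixed $m$. Since $1/(1+v/m)\to1$ as $|m|\to\infty$, (6) and Lemma 2 bound the sum by $F(v)+o(1)$.

Lemma 3 now gives $\limsup\Lambda^2\le4\gamma^2/\Gamma^2$. Thus $Q_\omega\ge(1-\gamma/\Gamma-o(1))Q^0$, which is positive definite for large $n$. This is a contradiction. □

## 4 Existence of cycles

We first build cycles with polytopes as strategy sets, and then pass to chance constraints. Call a best response $x^i$ in a polytope *sharp* if it is the unique maximizer over the polytope of the linear function defined by $\nabla_iu_i(x)$.

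**Lemma 4** *Consider payoffs (1) and polytopes $P^i$. Suppose $\mathcal B$ has an orbit of least period $T\ge1$ along which all responses are sharp. Let compact convex sets $S^i_\delta$ tend to $P^i$ in the Hausdorff distance as $\delta\to0$. Then, for small $\delta$, the game on the sets $S^i_\delta$ has an orbit of least period $T$ which tends to the given one. If $T\ge2$, Algorithm 1 fails to converge from every starting point near this orbit.*

*Proof* Sharpness consists of finitely many strict inequalities, one for each other vertex. So $\mathcal B$ is constant on small disjoint closed balls around the points of the orbit. Projections depend continuously on the convex set, hence $\mathcal B_\delta\to\mathcal B$ uniformly on these balls. For small $\delta$, $\mathcal B_\delta$ maps each ball into the interior of the next. This gives the last assertion, and Brouwer's theorem for the $T$th iterate gives the orbit. □

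We also use the following consequence of (2). Under the substitution $x^j=\rho\mathbf 1+\delta y^j$, $j\in I$, the game with
$$\mu^i_k=(n+1)\rho\,c^i_k\mathbf 1+\delta\tilde\mu^i_k\tag{7}$$
has the same best responses as the game in the variables $y$ with linear coefficients $\tilde\mu$.

**Lemma 5** *Fix a cost pattern and confidence levels $\alpha_i\in(1/2,1)$.*

1. *If $T\ge2$, $z\in V_{2\pi/T}$, $N(z)\ne0$ and $|\arg(-N(z))|<\pi/T$, then some game has a cycle of period $T$, near which Algorithm 1 does not converge.*
2. *If $z\in V_0$ is real and $N(z)<0$, then some game has two Nash equilibria.*

*These games satisfy Assumption 1 and have dispersion at most $\eta$. Their constraint rows are independent and normal, with nonnegative means and covariances.*

*Proof* We prove part 1 first. Take $n$ portfolios of three assets each, and $c^i_k=c_{i+k}$. Identify $\mathbb C$ isometrically with the plane $\mathbf 1^\perp\subset\mathbb R^3$, and define vectors of $\mathbb R^{3n}$ by
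$$Y_\tau=(z_{\tau+k})_{k=1}^n,\qquad G_\tau=-\big(c_{\tau+k}(z+Mz)_{\tau+k}\big)_{k=1}^n .$$
Let all linear coefficients in (1) be $L$, where $L$ is so large that $L\mathbf 1\pm G_\tau>0$ for all $\tau$.

When firm $i\equiv\tau$ plays $Y_\tau$ against $Y_{\tau-1},\dots,Y_{\tau-n+1}$, its gradient is $L\mathbf 1+G_\tau$. Moreover,
$$(L\mathbf 1+G_\tau)^TY_{\tau+jn}=n\operatorname{Re}\big(-N(z)e^{-2\pi\mathrm ij/T}\big).$$
By hypothesis, this is maximal only for $j\equiv0\pmod T$.

Choose $\rho_0>\max_\tau\|Y_\tau\|$. Let $P^i$ consist of the vectors $y\ge-\rho_0\mathbf 1$ which lie coordinatewise below some point of $\operatorname{conv}\{Y_{i+jn}\}_j$. As the gradients are positive, $(Y_\tau)$ gives a cycle of sharp responses in these polytopes.

Using (7), translate by $(\rho_0+1)\mathbf 1$. Each polytope takes the form $\{x\ge\mathbf 1\mid \bar Ax\le b\}$, where $\bar A\ge0$ and $\bar A\mathbf 1<b$. Take $\varepsilon_i=1$ and budgets large enough to be redundant. Let the rows of $A^i$ be independent and normal, with the rows of $\bar A$ as means and covariance $\delta^2\mathrm{Id}$. The chance constraint becomes
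$$b-\bar Ax\in\delta\|x\|\,\mathcal K,\qquad \mathcal K=\Big\{s\ \Big|\ \sum_r\log\Phi(s_r)\ge\log\alpha_i\Big\}.$$
The set $\mathcal K$ is convex, upward closed and contained in the positive orthant. Hence $t\mathcal K\subset t'\mathcal K$ for $t\ge t'>0$, and convexity of the norm shows that $S^i$ is convex (compare [12]).

The set $S^i$ lies in the polytope. For small $\delta$ it contains any given compact subset of the polytope on which $\bar Ax<b$. So it converges to the polytope, and Lemma 4 applies.

For part 2, use $\operatorname{conv}\{Y_i,-Y_i\}$ in the definition of $P^i$. Since $G_i^TY_i=-nN(z)>0$, both $(Y_i)_{i\in I}$ and $(-Y_i)_{i\in I}$ are fixed points with sharp responses. The rest of the proof is unchanged. □

**Lemma 6** *If $\eta<\bar\eta_n$, then $N$ is positive definite on the real vectors of $V_0$ for every cost pattern. If $\eta>\bar\eta_n$, it takes a negative value for some cost pattern.*

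*Proof* For real $z\in V_0$,
$$nN(z)=\sum c_iz_i^2+\Big(\sum z_i\Big)\Big(\sum c_iz_i\Big).$$
In the variables $\sqrt{c_i}z_i$, this form has least eigenvalue $1+\frac12(n-\sqrt\Pi)$, where $\Pi=\sum c_i\sum c_i^{-1}$. The function $\Pi$ is convex in each $c_i$, so it is largest when every $c_i=1\pm\eta$. Its maximum is $n^2+4\lfloor n^2/4\rfloor\eta^2/(1-\eta^2)$. Comparing this with $(n+2)^2$ proves the lemma. □

**Theorem 2** *Let $\alpha_i\in(1/2,1)$, $i\in I$, and suppose that $\eta<1$ satisfies one of the following.*

1. *$\eta>\bar\eta_n$.*
2. *$\eta\ge\gamma n^{-3/2}$, where $\gamma>\Gamma$, and $n\ge n_0(\gamma)$.*

*Then there is a game with independent normal constraint rows, satisfying Assumption 1 and with dispersion at most $\eta$, in which Algorithm 1 has a cycle. The algorithm fails to converge from all starting points near the cycle.*

*Proof* We verify the hypothesis of Lemma 5(1).

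*Case 1.* Take $c$ and a real $z\in V_0$ with $N(z)<0$. Then $\sum z_i\ne0$ and $c$ is not constant. Choose a real $h$ with $\sum h_i=0$ and $\sum c_ih_i\ne0$. We have
$$n\operatorname{Im}N(z+\mathrm ish)=-s\sum z_i\sum c_ih_i .$$
For small $s_0$, therefore, $\operatorname{Re}N<0$ on $[-s_0,s_0]$, and $\operatorname{Im}N$ has opposite signs at the endpoints.

Identify $V_\omega$ with $\mathbb C^n$ through the coordinates $1,\dots,n$. Both properties persist for $\omega=2\pi/T$ with $T$ large. So $N$ is real and negative for some $s$.

*Case 2.* We may take $\eta=\gamma n^{-3/2}$. Put
$$v=2\xi_0/\pi,\qquad u=3v,\qquad T=\lfloor n/u\rfloor,\qquad \omega=2\pi/T .$$
As $n\to\infty$, we have $nw\to2\pi\mathrm iu$, $\sigma_0/n\to1$, and $\sigma_m\to u/m$ for fixed $m\ne0$.

Let $f$ be the square wave and $c_\tau=1+\eta f(\tau/n)$. For fixed $a>0$ and $m_0$, consider
$$z=\frac a{\sqrt n}\chi_0+\sum_{0<|m|\le m_0}y_m\chi_m,\qquad y_m=\frac{\mathrm i\hat f_m}{1+v/m}.$$
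Then $\langle f(z+Mz),z\rangle=\sqrt n\,\big(a\sum\hat f_m\bar y_m+o(1)\big)$. With sums over $0<|m|\le m_0$, (5) gives
$$\operatorname{Re}N(z)\to A_1=a^2+\sum\Big(1+\frac um\Big)|y_m|^2,$$
$$\frac{\operatorname{Re}(\bar wN(z))}{|w|^2}\to A_2=\sum|y_m|^2-\frac{\gamma a}{2\pi u}\sum\frac{|\hat f_m|^2}{1+v/m}.$$

We evaluate the full series. The equality case of Lemma 2 and its derivative in $v$ give
$$\sum_{m\neq0}\Big(1+\frac vm\Big)|y_m|^2=F(v),\qquad \sum_{m\neq0}\frac{|y_m|^2}m=-F'(v).$$
By the choice of $\xi_0$, our $v$ is a stationary point of $v^2/F(v)$, so $vF'(v)=2F(v)$. Hence, as $m_0\to\infty$,
$$A_1\to a^2-3F(v),\qquad A_2\to F(v)\Big(3-\frac{\gamma a}{12\xi_0}\Big).$$
At $a=36\xi_0/\gamma$ the second limit is zero, and the first is $3F(v)(\Gamma^2/\gamma^2-1)<0$. Taking $a$ slightly larger and then $m_0$ large, we obtain $A_1<A_2<0$.

Since $w+\bar w=|w|^2$, we have $\operatorname{Re}(wN(z))/|w|^2\to A_1-A_2<0$. For large $n$, both $\operatorname{Re}(wN(z))$ and $\operatorname{Re}(\bar wN(z))$ are therefore negative. These two inequalities say that $|\arg(-N(z))|<\omega/2=\pi/T$. □

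Theorems 1 and 2 give the threshold.

**Corollary 1** *Let $\eta_n$ be the supremum of the $\eta$ such that no $n$-firm game satisfying Assumption 1 with dispersion at most $\eta$ has a cycle. Then*
$$\eta_2=\frac{\sqrt3}2,\qquad n^{-3/2}\le\eta_n\le\bar\eta_n,\qquad \lim_{n\to\infty}n^{3/2}\eta_n=\Gamma .$$

## 5 Uniqueness and best responses in random order

For large $n$, the cycles near the threshold occur in games with a unique equilibrium, and randomizing the order of moves restores convergence.

**Theorem 3** *Consider games satisfying Assumption 1 with dispersion at most $\eta$.*

1. *If $\eta<\bar\eta_n$, every such game has a unique Nash equilibrium. If $\eta>\bar\eta_n$, some such game has two.*
2. *Suppose $n\eta^2<4(1-2\eta-1/n)$. At each step, let a firm chosen uniformly and independently play its best response. Then the profile converges to the unique equilibrium almost surely, and geometrically in mean square.*

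*Proof* For part 1, add the optimality conditions of two equilibria, as in [14]. This shows that the sum over all assets of $N$, evaluated at the difference of the equilibria, is nonpositive. Lemma 6 gives uniqueness for $\eta<\bar\eta_n$. Lemmas 6 and 5(2) give the second assertion.

For part 2, fix an equilibrium $x^*$. Put $z^i=x^i-x^{i*}$, $s=\sum z^i$, $s^i=s-z^i$ and $g=1+1/n$. Define
$$U=\tfrac12\|s\|^2+(g-\tfrac12)\sum_i\|z^i\|^2 .$$
If firm $i$ replaces $z^i$ by $y$, then $U$ changes by $g(\|y\|^2-\|z^i\|^2)+(s^i)^T(y-z^i)$. As in (4), $y^TC_i(2y+s^i)\le0$. Subtracting this quantity and maximizing over $y$ bounds the change by
$$K\|s^i\|^2-g\|z^i\|^2-(s^i)^Tz^i,\qquad K=\frac{\eta^2}{4(1-2\eta-1/n)}<\frac1n .$$
The sum of these bounds over $i$ is
$$-\big(1-(n-2)K\big)\|s\|^2-\Big(\frac1n-K\Big)\sum_i\|z^i\|^2 .$$
So $\mathbb EU$ decreases geometrically. The values of $U$ are then summable almost surely. Starting from any other equilibrium shows that $x^*$ is unique. □

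The condition in part 2 holds for $\eta=\gamma n^{-1/2}$ whenever $\gamma<2$ and $n$ is large. By part 1, the constant $2$ is best possible for its conclusion.

## 6 Competition under portfolio-wise loss constraints

The rows in Lemma 5 may involve several portfolios. Portfolio-wise constraints form a smaller class, to which Theorem 1 still applies. We show that the bound $\sqrt3/2$ and the exponent $3/2$ in that theorem cannot be improved in this class.

### 6.1 Two firms

**Theorem 4** *Consider two firms with portfolio-wise constraints, two portfolios of two assets each, and independent normal returns with positive means.*

1. *For every $\eta\in(\sqrt3/2,1)$, some such game with dispersion at most $\eta$ has two Nash equilibria.*
2. *For every $\eta\in(2/\sqrt5,1)$, some such game with dispersion at most $\eta$ has a cycle of period two.*

*In both games the confidence levels exceed $0.99$, the strategy sets are convex in the original and in logarithmic variables, and the concavity conditions (18) and (19) of [11] hold.*

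*Proof* Let $t=\sqrt{(1+\eta)/(1-\eta)}$. Let $\varsigma=1$ in part 1 and $\varsigma=-1$ in part 2. In each part, the hypothesis says that $t^2+\varsigma>4t$. Put
$$c^1=(t,1/t),\quad c^2=(1/t,t),\quad g^1=(1,t),\quad g^2=(t,\varsigma).$$
Let $o^i\in\mathbb R^2$ be a unit vector orthogonal to $g^i$, and put $h^i_k=(2+o^i_k,\,2-o^i_k)$.

Consider first the game with linear coefficients $L(h^i+\mathbf 1)$ on the polytopes
$$P^i=\{y\ge0\mid \mathbf 1^Ty_k\le2|g^i_k|,\ k=1,2,\ \ (h^i)^Ty\le4(1+t)\}.$$
The function $(h^i+\mathbf 1)^Ty$ is maximal on $P^i$ exactly where the last three constraints are active. This set is the segment
$$y^i_k(\theta_i)=\big(|g^i_k|+\theta_ig^i_k,\ |g^i_k|-\theta_ig^i_k\big),\qquad -1\le\theta_i\le1 .$$
On these segments,
$$\frac{\partial u_1}{\partial\theta_1}=-2\big[4t\theta_1+(t^2+\varsigma)\theta_2\big],\qquad \frac{\partial u_2}{\partial\theta_2}=-2\big[4t\theta_2+\varsigma(t^2+\varsigma)\theta_1\big].$$
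Fix $L$ large enough to exclude the vertices outside the segments. Then the sharp responses to endpoints are $\theta_1=-\theta_2$ and $\theta_2=-\varsigma\theta_1$. For $\varsigma=1$ we get the fixed points $(1,-1)$ and $(-1,1)$. For $\varsigma=-1$ we get the cycle $(1,1)\leftrightarrow(-1,-1)$.

Now put $x=\mathbf 1+\delta y$, $\varepsilon_i=1$, $W^i_k=2+2\delta|g^i_k|$ and $d^i_k=24c^i_k$. Let $R^i_k\sim\mathcal N(\mu^i_k,\Sigma^i_k)$, where
$$\mu^i_k=3c^i_k\mathbf 1+\delta L(h^i_k+\mathbf 1),\qquad \Sigma^i_k=10(c^i_k)^2\operatorname{diag}(2h^i_k+\mathbf 1).$$
By (7), the payoffs are equivalent to those above. The probability in the chance constraint of firm $i$ is $\Phi(\psi_1)\Phi(\psi_2)$, with
$$\psi_k=\frac{d^i_k+(\mu^i_k)^Tx_k}{\sqrt{x_k^T\Sigma^i_kx_k}} .$$
Let $\alpha_i$ be its value at $y=y^i(0)$.

At $\delta=0$ and $x=\mathbf 1$ we have $\psi_k=3$, $\nabla\psi_k=-0.6\,h^i_k$ and $(\mu^i_k)^T(\Sigma^i_k)^{-1}\mu^i_k<1$. Thus $\alpha_i\to\Phi(3)^2>0.99>\Phi(\sqrt5)$, and Proposition 1 shows that $S^i$ is convex for small $\delta$.

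Moreover, $\delta^{-1}(\alpha_i-\Phi(\psi_1)\Phi(\psi_2))$ converges, uniformly for bounded $y$, to a positive multiple of $(h^i)^Ty-4(1+t)$. This limit is negative at $y=0$. So the strategy sets in the variables $y$ converge to $P^i$, and Lemma 4 gives both parts.

Finally, for small $\delta$ the probability decreases in each coordinate on $X^i$. A coordinatewise weighted geometric mean of feasible points lies in $X^i$ and below their arithmetic mean, so it is feasible. This is convexity in logarithmic variables. Conditions (18) and (19) of [11] read $c^i_k(4x^i_k+x^j_k)\ge\mu^i_k$ for $j\ne i$. They hold for small $\delta$ because the left side is at least $5c^i_k\mathbf 1$. □

The logarithmic change of variables does not alter best responses. Part 2 therefore shows that the algorithm of [11, Section 5.1] can cycle.

### 6.2 Many firms

**Theorem 5** *Let $\gamma>2\pi^2=19.73\ldots$ and $n\ge n_0(\gamma)$. There is a game with portfolio-wise constraints, $n$ portfolios of one asset each, independent normal returns and $\alpha_i=0.99$, which satisfies Assumption 1, has dispersion at most $\gamma n^{-3/2}$, and whose unique Nash equilibrium is Lyapunov unstable under Algorithm 1. In particular, (3) fails.*

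*Proof* Put
$$c_\tau=1+\gamma n^{-3/2}\operatorname{sgn}\sin\frac{2\pi\tau}n,\qquad r_\tau=1+\frac2{\sqrt n}\cos\frac{2\pi\tau}n,$$
and let $c^i_k=c_{i+k}$ and $h^i_k=c_{i+k}r_{i+k}$.

*The linear game.* Take zero linear coefficients and the hyperplanes $(h^i)^Ty=0$ as strategy sets. The round map is linear. We show that it has an eigenvalue of modulus greater than one.

Allow $\omega=2\pi u/n$ to be complex, with $u$ in a small disc around $\sqrt3$. Set
$$z=\frac{\chi_0}{1+\sigma_0}+\frac1{\sqrt n}\sum_{m=\pm1}\frac{\chi_m}{1+\sigma_m},\qquad Y_\tau=\Big(\frac{z_{\tau+k}}{\chi_0(k)}\Big)_{k=1}^n .$$
Then $z+Mz=r\chi_0$. So $C_i(Y+MY)_\tau=\chi_0(\tau)h^i$ for $\tau\equiv i$, which is a multiple of the normal vector. Also $Y_{\tau+n}=e^{\mathrm i\omega}Y_\tau$. Hence $e^{\mathrm i\omega}$ is an eigenvalue provided that $(h^i)^TY_\tau=0$.

This condition says that the periodic sequence $crz/\chi_0$ has mean zero. By (5),
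$$e^{\mathrm i\omega/2}(1+\sigma_m)=b_m+2\mathrm i\sin\frac\omega2,\qquad b_m=\cos\frac\omega2+\sin\frac\omega2\cot\frac{\nu_m}2 .$$
Since $r$ is even and $c-1$ is odd, the condition becomes
$$H_n(u):=\frac n{b_0+2\mathrm i\sin\frac\omega2}+\sum_{m=\pm1}\frac{1+\mathrm im\gamma_n/n}{b_m+2\mathrm i\sin\frac\omega2}=0,$$
where $\gamma_n=\frac\gamma n\sum_{\tau=1}^nr_\tau|\sin(2\pi\tau/n)|\to2\gamma/\pi$.

Uniformly on the disc, $b_0/n\to1$ and $b_{\pm1}\to1\pm u$. Consequently $H_n=H_n^0+\frac{\mathrm i}n(H^1+o(1))$, where
$$H^0_n=\frac n{b_0}+\frac1{b_1}+\frac1{b_{-1}}\to1+\frac2{1-u^2},\qquad H^1=\sum_{m=\pm1}\Big(\frac{2\gamma m}{\pi(1+mu)}-\frac{2\pi u}{(1+mu)^2}\Big).$$
The function $H_n^0$ is real on the real axis. Its limit has a simple zero at $\sqrt3$, with derivative $\sqrt3$. So $H_n^0$ has a real zero $u_n\to\sqrt3$, and locally uniformly in $\zeta$,
$$nH_n(u_n+\zeta/n)\to\sqrt3\,\big(\zeta+\mathrm i(2\gamma/\pi-4\pi)\big).$$
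As $\gamma>2\pi^2$, Hurwitz's theorem gives a zero of $H_n$ with $\operatorname{Im}u<0$ for large $n$. At this zero, $|e^{\mathrm i\omega}|>1$.

*The chance-constrained game.* Let $q=\Phi^{-1}(0.99^{1/n})$ and $\tilde h^i_k=h^i_k/(1+3n^{-1/2})$, which lies in $(0,1)$ for large $n$. Take $\varepsilon_i=1/2$ and $W^i_k=2$. For $\lambda>0$, choose the mean, standard deviation and loss level as
$$\mu^i_k=(n+1)c^i_k+\lambda h^i_k,\qquad s^i_k=\frac{\mu^i_k}{q(1-\tilde h^i_k)},\qquad d^i_k=q\,\tilde h^i_ks^i_k .$$
The chance constraint is
$$\prod_k\Phi\big(q(1-\tilde h^i_k)+q\tilde h^i_k/x^i_k\big)\ge0.99,$$
which does not depend on $\lambda$. We have $\mu^i_k/s^i_k=O(\sqrt{(\log n)/n})$ and $\Phi(2)<0.99$. So Proposition 1 gives convexity for large $n$.

The constraint is active at $\mathbf 1$, with outer normal $h^i$. When all firms play $\mathbf 1$, the gradient (2) equals $\lambda h^i$. This profile is therefore an equilibrium, and it is unique by Theorem 3.

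By the implicit function theorem applied to the optimality conditions, best responses are smooth near the equilibrium. The first-order response $y^i$ to changes $y^j$ of the rivals solves
$$(h^i)^Ty^i=0,\qquad (2C_i+\lambda\Theta_i)y^i+C_i\sum_{j\ne i}y^j\in\mathbb Rh^i .$$
Here $\Theta_i$ is the Hessian of the constraint function, scaled to have gradient $h^i$.

For fixed $n$, the derivative of $\mathcal B$ thus tends to the round map of the linear game as $\lambda\to0$. For small $\lambda$ its spectral radius exceeds one, so the equilibrium is unstable. This holds also among feasible starting points, because $\mathcal B$ is Lipschitz and has feasible values. □

## 7 Conclusion

For investment games with convex chance-constrained strategy sets, we determined how far the transaction costs may be from rank one before cyclic best responses can cycle. The threshold is $\sqrt3/2$ for two firms and asymptotically $\Gamma n^{-3/2}$. Random order tolerates a dispersion larger by a factor of order $n$.

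For portfolio-wise constraints, two gaps remain. The smallest dispersion at which two firms can cycle is only shown to lie between $\sqrt3/2$ and $2/\sqrt5$. For many firms we proved instability rather than the existence of a cycle, and the corresponding constant lies between $\Gamma$ and $2\pi^2$.

## Appendix A Proof of Proposition 1

Consider a component $\mathcal N(\mu,\Sigma)$, of weight $w$, of a row with right-hand side $b$. Put $\psi(x)=(b-\mu^Tx)/\sqrt{x^T\Sigma x}$. Every feasible $x$ satisfies $w(1-\Phi(\psi(x)))\le1-\alpha_i$, and hence
$$\psi(x)\ge\sqrt{4+\mu^T\Sigma^{-1}\mu}.\tag{8}$$
The constraints (8), for all components, are second-order cone constraints. They define a convex subset of $X^i$ containing $S^i$. It suffices to show that each $\Phi(\psi)$ is concave on this subset, since the logarithm of the joint probability is then concave there.

After a linear change of variables, $\Sigma=\mathrm{Id}$. For a direction $h$, put $p=x^Th/\|x\|$, $m=\mu^Th$ and $g=m+\psi p$. Differentiating $\|x\|\psi=b-\mu^Tx$ along $h$ gives
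$$\|x\|\psi'=-g,\qquad \|x\|^2\psi''=2pg-\psi(\|h\|^2-p^2).$$
The second derivative of $\Phi(\psi)$ has the sign of
$$\psi\|x\|^2(\psi''-\psi\psi'^2)=(2g-m)^2-g^2-\psi^2(g^2+\|h\|^2).$$
This is nonpositive by (8), because $(2g-m)^2\le(4+\|\mu\|^2)(g^2+\|h\|^2)$. □

## Appendix B Proof of Lemma 2

The case $v=0$ follows from Parseval's identity, so let $v>0$. The sum is a convex, $L^2$-continuous function of $f$. Approximating by step functions and maximizing over their values, we may assume $f=2\cdot1_E-1$ for a set $E$.

Pairing $m$ with $-m$ and using $\|f\|_2=1$, the sum equals
$$\sum_{m\ne0}\frac{m^2|\hat f_m|^2}{m^2-v^2}=1+\iint f(s)f(t)\,k(s-t)\,ds\,dt,$$
where
$$k(s)=\sum_{m\in\mathbb Z}\frac{v^2e^{2\pi\mathrm ims}}{m^2-v^2}=-\frac{\pi v\cos(\pi v(1-2s))}{\sin\pi v},\qquad 0\le s\le1 .$$
Since $v<1$, $k$ is a decreasing function of the distance to $0$ on the circle.

For such a bounded kernel, the rearrangement inequality on the circle [1] states that an arc maximizes $\iint_{E\times E}k(s-t)\,ds\,dt$ among sets of given measure. The other terms of the double integral depend only on $|E|$. So we may take $E$ to be an arc, of length $a$ say.

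Then $|\hat f_m|^2=2(1-\cos2\pi ma)/(\pi m)^2$ for $m\neq0$, and the sum is
$$\frac{2\,(k(0)-k(a))}{\pi^2v^2}\le\frac{2\,(k(0)-k(1/2))}{\pi^2v^2}=F(v),$$
with equality at $a=1/2$. □

## Appendix C Proof of Lemma 3

As $\xi_0<1.2$, we have $v\le\sqrt B/(4\pi)<1$. Let $y_0=\xi_0^2$ and
$$g(y)=\sqrt y\cot\sqrt y=1-2\sum_{j\ge1}\frac y{j^2\pi^2-y}.$$
The definition of $\xi_0$ gives $y_0g'(y_0)=-g(y_0)$ and $\Gamma^2=6Bg(y_0)$.

Write $p=\frac23(1+t)$ with $-1\le t\le\frac12$. Then $1/F(v)=g(y)$, where $y=y_0(1-t-2t^2)\in[0,1.62]$. The claim is equivalent to $g(y)\ge(1+t)g(y_0)$.

On $[0,1.62]$,
$$|g''(y)|=4\sum_{j\ge1}\frac{j^2\pi^2}{(j^2\pi^2-y)^3}\le\frac4{90}\Big(1-\frac{1.62}{\pi^2}\Big)^{-3}<0.08 .$$
Taylor's formula and $|1+2t|\le2$ give
$$g(y)\ge(1+t)g(y_0)+2t^2\big(g(y_0)-0.08\,y_0^2\big).$$
The last bracket is positive, since $g(y_0)>1.2\cot1.2>0.4$ and $0.08\,y_0^2<0.17$. □
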